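# Sharp Limits on Predicting Unseen Species with Poisson Hierarchical Indian Buffet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson Hierarchical Indian Buffet Process (PHIBP) of James, Lee and Pandey predicts the number of new species by a Poisson law, whose variance is of the order of the number $n$ of species already seen. We determine how much of this accuracy any method can retain when the global Lévy density is known only up to a relative error $\delta$. For arbitrary group-level Lévy densities, the minimax mean squared error is $n(n\delta^2)^{1-\omega+o(1)}$, where $\omega$ is the harmonic measure of a planar set built from the latent OTU counts. Under deep sequencing of generalized gamma groups of index $\alpha$, with effort multiplied by $t>2$, the number $\sin^2(\pi\omega/2)$ is the $2/t$ quantile of the $\mathrm{Beta}(1/(2\alpha),1/2)$ law. This exponent exceeds the value $2/t$ that is optimal without a hierarchy. For generalized gamma groups we also find exactly which future designs admit root-$n$ prediction. Heterogeneous groups can all be extrapolated beyond the Good–Toulmin factor of two, with no assumption on the shape of the global density. With at least two such groups at fixed depth, the exponent is attained without knowing their parameters.

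## 1. Introduction

Grouped count data are often collected in stages, and planning the next stage calls for a forecast of how many new species it will reveal. The PHIBP of James, Lee and Pandey [8] supplies this forecast in closed form. Species have global abundance rates governed by a Lévy density $\tau_0$, and each group sees them through a layer of latent operational taxonomic units (OTUs). The number of new species is Poisson distributed. If about $n$ species have been seen, the forecast therefore has an error of order $\sqrt n$ at any fixed multiple of the present effort. That accuracy rests on a parametric form for $\tau_0$. We ask what the best possible method achieves when the form is slightly wrong.

The unseen species problem goes back to Fisher, Corbet and Williams [6]. Suppose the total effort is multiplied by $t$. For one unstructured population, the Good–Toulmin estimator [7] has root-$n$ error for $t\le2$, and Orlitsky, Suresh and Wu [10] showed that prediction remains possible until $t$ is logarithmic in the sample size. The closest result to ours is that of Polyanskiy and Wu [11]. They found the minimax mean squared error from $n$ individuals to be $n^{2-\min(1,2/t)}$, up to logarithms. Eriksson [4] improved the logarithmic factor and treated incidence data. Raghunathan, Valiant and Zou [13] considered several unrelated populations, where the guarantee is governed by the largest extrapolation factor. Favaro and Naulet [5] reach longer horizons in one population under a power-law assumption. Bayesian predictors for several groups include [8, 15, 16]. To our knowledge, no minimax exponent has been established under a hierarchical species sampling model.

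Theorem 4.1 gives the exponent for every choice of group-level Lévy densities, present efforts and future design, including new groups. The exponent of [11] is the degenerate case of one group in which every OTU contributes one read. Proposition 4.1 and Theorem 4.2 make the answer explicit for the generalized gamma models fitted in [8].

Several tools are borrowed. The use of bounded analytic functions for both bounds in a species problem comes from [11], and a two-constants argument also appears in [4]. See [17] for the stability of analytic continuation, [18] for the discretization of equilibrium measures by rational functions, and [3] for the passage from optimal recovery to linear estimation. The new work is to identify the set from which the hierarchy allows continuation, and to prove that the multivariate counts contain no further information at the level of exponents. This set is in general larger than the image of the unit polydisc. The proof combines a partial disclosure of the latent OTUs with a random walk estimate in the spirit of Ney and Spitzer [9].

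Section 2 describes the problem informally, and Section 3 constructs the exponent. Section 4 contains the main results. Sections 5 and 6 treat estimated parameters and numerical values. Proofs are in the appendices.

We write $[J]=\{1,\dots,J\}$, $z^k=\prod_j z_j^{k_j}$ and $|k|=\sum_jk_j$. For $z\in\mathbb C^J$, the vectors $|z|$ and $|z|^2$ are formed coordinatewise.

## 2. The Prediction Problem for Microbiome Counts

### 2.1 A Neighbourhood of the Fitted Model

In the experiments of [8], the global density is a generalized gamma (GG) density or its gamma limit. We grant the analyst a great deal: the group-level laws are known exactly, and the true global density lies everywhere within a factor $1\pm\delta$ of a known GG density. A lower bound under these conditions applies to every procedure that knows less. In particular, it applies to a PHIBP with any prior on its parameters or on $\tau_0$ itself.

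### 2.2 What One Group Can Lend to Another

A future design affects the number of new species only through one scalar, the total rate at which it detects OTUs. A large increase of effort in one group is thus equivalent to a small increase in every group, and the second problem is easier. The data give direct access to the Laplace exponent of $\tau_0$ on a certain set of complex arguments. Prediction is analytic continuation from that set to the scalar describing the future design.

## 3. Construction of the Exponent

The PHIBP is specified by
$$
B_0\sim\mathrm{CRM}(\tau_0,F_0),\qquad B_j\mid B_0\sim \mathrm{CRM}(\tau_j,B_0),\qquad Z_j^{(i)}\mid B_j\sim\mathrm{PoiP}(\gamma_{i,j}B_j),
$$
for $i\in[M_j]$ and $j\in[J]$. Here CRM denotes a completely random measure, PoiP a Poisson process, and $F_0$ a non-atomic law of labels. Put $\psi_j(y)=\int_0^\infty(1-e^{-ys})\tau_j(s)\,ds$, and define $\Psi_0$ from $\tau_0$ in the same way.

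The present effort in group $j$ is $\gamma_j=\sum_i\gamma_{i,j}>0$. A future design raises it to $\gamma_j^+\ge\gamma_j$ and may add new groups. Set
$$
\kappa=\sum_{j=1}^J\psi_j(\gamma_j),\qquad \kappa^+=\sum_j\psi_j(\gamma_j^+),\qquad x=\kappa^+/\kappa>1,
$$
where the second sum includes any new groups.

### 3.1 Properties of the PHIBP

We use the following facts.

**Proposition 3.1** ([8], Sections 3.2–3.4 and 4.5).

1. *Latent OTUs.* A species with global rate $\lambda$ has a $\mathrm{Poisson}(\kappa\lambda)$ number of detected OTUs. Independently, each lies in group $j$ and contributes $c\ge1$ reads with probability
$$
p_{j,c}=\frac1\kappa\int_0^\infty \frac{(\gamma_js)^ce^{-\gamma_js}}{c!}\,\tau_j(s)\,ds .
$$
We call $(j,c)$ its type.

2. *Observed counts.* Summing the reads within groups gives the nonzero count vectors $N_l=(N_{j,l},j\in[J])$ of the $\varphi$ observed species. Given these vectors, the labels and the division of counts among samples have laws free of $\tau_0$.

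3. *New species.* The number $\varphi^*$ of new species is independent of the data and is Poisson with mean $\Psi_0(\kappa^+)-\Psi_0(\kappa)$.

Item 3 is stated in [8] separately for existing groups and for a new group. The combined form is the same Poisson thinning, since a species is new with probability $e^{-\lambda\kappa}-e^{-\lambda\kappa^+}$.

Fix a reference density
$$
\bar\tau_0(\lambda)=\frac{\theta_0}{\Gamma(1-\alpha_0)}\lambda^{-1-\alpha_0}e^{-\zeta_0\lambda},\qquad 0<\alpha_0<1,\quad\zeta_0\ge0,
$$
with Laplace exponent $\bar\Psi_0$. Let $n=\bar\Psi_0(\kappa)$ be the expected number of observed species under $\bar\tau_0$, and let $b=\zeta_0/\kappa$. For $0\le\delta\le1/2$ define
$$
\mathcal T_\delta=\{\tau_0:|\tau_0-\bar\tau_0|\le\delta\bar\tau_0\},\qquad
\mathscr R=\inf_{\hat\varphi}\sup_{\tau_0\in\mathcal T_\delta}\mathbb E(\hat\varphi-\varphi^*)^2 .
$$
The infimum is over all functions of the data.

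### 3.2 The Accessible Set

Let $G(z)=\sum_{j,c}p_{j,c}z_j^c$ be the generating function of one latent OTU, so that
$$
\kappa(1-G(z))=\sum_{j=1}^J\psi_j(\gamma_j(1-z_j)). \tag{3.1}
$$
Define
$$
\mathcal Z=\{z\in\mathbb C^J:G(|z|^2)\le1+b\},\qquad \mathcal D=\{1-G(z):z\in\mathcal Z\}. \tag{3.2}
$$
We call $\mathcal D$ the *accessible set*, for the following reason.

**Proposition 3.2.** Let $T(z)=\sum_{l=1}^{\varphi}(1-z^{N_l})$.

1. *Geometry.* The set $\mathcal Z$ is compact and $G$ is continuous on it. The set $\mathcal D$ is compact and connected, and $[0,1]\subset\mathcal D\subset\{|w-1|\le\sqrt{1+b}\}$.

2. *Unbiased estimation.* For $z\in\mathcal Z$ and $\tau_0\in\mathcal T_\delta$, the statistic $T(z)$ has mean $\Psi_0(\kappa(1-G(z)))$ and variance at most $Cn$. The constant depends only on $\alpha_0$ and an upper bound for $b$.

Every $\Psi_0(\kappa w)$ in our class is analytic on the half-plane $\mathbb H_b=\{\operatorname{Re}w>-b\}$. Our exponent is the harmonic measure
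$$
\omega=\mathbb P\big(\text{planar Brownian motion from }x\text{ hits }\mathcal D\text{ before leaving }\mathbb H_b\big)\in(0,1]. \tag{3.3}
$$

**Remark 3.1.** The groups share the single constraint in (3.2). Even when $b=0$, damping the counts of one group ($|z_i|<1$) can pay for amplifying those of another ($|z_j|>1$).

## 4. Minimax Prediction for the PHIBP

We now state the main result.

**Theorem 4.1.** Let the group-level Lévy densities be arbitrary and nonzero. In items 2 and 3, let $\theta_0\to\infty$ and let $\delta$ vary subject to $n\delta^2\to\infty$, with all other parameters fixed.

1. *Upper bound.* For all $n$ and $\delta$,
$$
\mathscr R\le Cx^2\,n\,(1+n\delta^2)^{1-\omega},
$$
where $C$ depends only on $\alpha_0$ and an upper bound for $b$.

2. *Indistinguishable alternatives.* Suppose $\omega<1$ and let $\epsilon>0$. There are $\tau_0\in\mathcal T_\delta$ such that the total variation distance between the laws of the data under $\tau_0$ and $\bar\tau_0$ tends to zero, while eventually
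$$
\big(\mathbb E_{\tau_0}\varphi^*-\mathbb E_{\bar\tau_0}\varphi^*\big)^2\ge n\,(n\delta^2)^{1-\omega-\epsilon}.
$$

3. *Exact exponent.*
$$
\mathscr R=n\,(n\delta^2)^{1-\omega+o(1)}. \tag{4.1}
$$

4. *No reference density.* Over all Lévy densities with $\Psi_0(\kappa)\le n$, the minimax risk is $n^{2-\omega+o(1)}$ as $n\to\infty$, with $\omega$ computed at $b=0$. For $n\ge1$ it is at most an absolute constant times $x^2n^{2-\omega}$.

The predictive mean of [8] under $\bar\tau_0$ has worst-case risk of order $n(1+n\delta^2)$, attained at $(1+\delta)\bar\tau_0$. By (4.1), the largest possible improvement on it is a factor $(n\delta^2)^{\omega+o(1)}$. For interval forecasts there is a cost even when the GG model is exactly true.

**Corollary 4.1.** In the setting of item 2, suppose a prediction interval covers $\varphi^*$ with probability at least $0.9$ for every $\tau_0\in\mathcal T_\delta$. Under $\bar\tau_0$, its length is at least $\sqrt n\,(n\delta^2)^{(1-\omega)/2-\epsilon}$ with probability at least $0.8-o(1)$.

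### 4.1 Generalized Gamma Groups and the Root-$n$ Range

Call group $j$ a GG group if $\tau_j(s)=\theta_js^{-1-\alpha_j}e^{-\zeta_js}/\Gamma(1-\alpha_j)$, with $0\le\alpha_j<1$ and $\zeta_j>0$. The case $\alpha_j=0$ is the gamma case. At negative arguments, $\psi_j$ is given by its defining integral and may equal $-\infty$.

**Proposition 4.1.** For GG groups, put
$$
\kappa^\dagger=\max\Big\{\sum_{j=1}^J\psi_j(\gamma_j(1+r_j)):\ r\ge0,\ \sum_{j=1}^J\psi_j(\gamma_j(1-r_j^2))\ge-\zeta_0\Big\}. \tag{4.2}
$$

1. *Threshold.* We have $\omega=1$ if and only if $\kappa^+\le\kappa^\dagger$. In that case some feasible $r$ gives the value $\kappa^+$ in (4.2), and
$$
\hat\varphi=-\sum_{l=1}^\varphi\prod_{j=1}^J(-r_j)^{N_{j,l}}
$$
is unbiased with risk $O(n)$.

2. *Beyond doubling.* Let $\zeta_0=0$. If $(1+2\gamma_j/\zeta_j)^{\alpha_j-1}$ is the same for every $j$, then $\kappa^\dagger=\sum_j\psi_j(2\gamma_j)$. Otherwise $\kappa^\dagger$ is strictly larger, so every effort can be multiplied by some $t>2$ with $\omega=1$.

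3. *No universal limit.* For every $t>2$ there are two gamma groups and present efforts for which $\zeta_0=0$ and $\gamma_j^+=t\gamma_j$ give $\omega=1$.

The predictor in item 1 is the unbiased estimator of [13], applied to a surrogate design with the same $\kappa^+$. Once the surrogate designs run out, Theorem 4.1 shows that no method has root-$n$ error.

### 4.2 Deep Sequencing and a Connection to Beta Laws

The simulations in [8] use moderate parameters and many samples per group. In the corresponding limit the exponent has a closed form.

**Theorem 4.2.** Fix $\bar\tau_0$ and GG groups with $\alpha=\max_{j\in[J]}\alpha_j>0$. Let $\gamma_j=a_jM$ with fixed $a_j>0$ and $M\to\infty$, so that $n\asymp M^{\alpha\alpha_0}$. Suppose $n\delta^2\to\infty$ and $x\to t^\alpha$ for some $t>1$. The last condition holds, for instance, if every effort is multiplied by $t$.

1. *Rate.* Items 2 and 3 of Theorem 4.1, and Corollary 4.1, hold with $\omega$ replaced by a number $\omega_\alpha(t)$ depending only on $\alpha$ and $t$.

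2. *Formula.* For $t\le2$, $\omega_\alpha(t)=1$. For $t>2$, it is the solution in $(0,1)$ of
$$
\mathbb P\Big(\mathrm{Beta}\big(\tfrac1{2\alpha},\tfrac12\big)\le\sin^2\frac{\pi\omega_\alpha(t)}2\Big)=\frac2t . \tag{4.3}
$$

3. *Comparison.* For $t>2$, we have $2/t<\omega_\alpha(t)<(2/t)^\alpha$.

For example, $\omega_{1/2}(t)=\frac2\pi\arccos(1-2/t)$ when $t\ge2$.

### 4.3 Interpretations for Microbiome Data

The proof of Theorem 4.1 uses only that $(p_{j,c})$ is a probability array with every $p_{j,1}>0$. This allows two further readings.

**Remark 4.1 (The cost of latent OTUs).** For $G(z)=z$ and $b=0$, the set $\mathcal D$ is the disc $|w-1|\le1$. Outside it the harmonic measure is $\operatorname{Re}(2/w)$, so $\omega=\min(1,2/x)$. A non-hierarchical Poisson Indian buffet process has $x=t$, which returns the exponent of [11]. The same $G$ applies to a PHIBP whose OTUs are observed, because their number per species is then sufficient. Under deep sequencing this gives $\min(1,2t^{-\alpha})$. Resolving the OTUs therefore moves the threshold from $t=2$ to $t=2^{1/\alpha}$.

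**Remark 4.2 (Sampling zeros).** Take one group whose Lévy measure is a point mass at $s$, and let $m=s\gamma_1$ be the mean number of reads per OTU. With $\gamma_1^+=\infty$, the variable $\varphi^*$ counts the species that are present but undetected. For $b=0$,
$$
\mathcal D=\{x(1-e^{-m(1-z)}):|z|\le1\}.
$$
This set never contains $x$. If $m\ge\pi$, it contains the circle $|w-x|=xe^{-m}$, so $\omega=1$. If $m<\pi$, it misses $[x,\infty)$, so $\omega<1$. Thus the number of sampling zeros can be predicted at the root-$n$ rate, uniformly in $\tau_0$, exactly when $m\ge\pi$.

## 5. Extensions

In [8] the group-level parameters are learned from the data. With two or more groups at fixed depth, this does not change the exponent.

**Proposition 5.1.** Take $J\ge2$ GG groups and a future design with no new groups. Fix $\delta>0$ and let $\theta_0\to\infty$. There is a predictor depending only on the counts, the efforts and $b$ such that, for every $\epsilon>0$,
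$$
\hat\varphi-\varphi^*=O_P(n^{1-\omega/2+\epsilon})
$$
uniformly over $\mathcal T_\delta$. If $b$ is unknown, it may be replaced by $0$ in both the predictor and $\omega$.

By item 2 of Theorem 4.1, the exponent with the true $b$ cannot be improved in probability either.

Some questions remain open. We have not resolved the subpolynomial factor in (4.1), and our lower bounds keep $J$ fixed. Outside the root-$n$ range, the optimal predictor is obtained by duality and is not given in closed form.

## 6. Numerical Illustrations

The table evaluates the deep-sequencing exponents at $\alpha=1/2$. For fixed $\delta$, the best relative error is $n^{-\omega/2+o(1)}$.

| Effort factor $t$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| No hierarchy | 1 | 0.500 | 0.200 | 0.020 |
| PHIBP, latent OTUs | 1 | 0.667 | 0.410 | 0.128 |
| PHIBP, observed OTUs | 1 | 1 | 0.632 | 0.200 |

The Dorado Outcrop data in [8] have twelve groups. For twelve identical groups with $\alpha=1/2$, multiplying the effort in one of them by $t_1$ gives $x\to(11+\sqrt{t_1})/12$. The exponent then stays equal to one up to $t_1=(12\sqrt2-11)^2\approx35.6$. It also equals one for four new groups of the same kind, but not for five. For twelve new groups it is $2/3$.

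## Appendix A. Proofs and discussions

Rescale the global rates by $u=\kappa\lambda$. Write $\rho(u)=\kappa^{-1}\tau_0(u/\kappa)$ and
$$
\Psi(w)=\int_0^\infty(1-e^{-uw})\rho(u)\,du,\qquad \|\rho\|=\int_0^\infty(1\wedge u)e^{bu}|\rho(u)|\,du .
$$
We use the same definitions for signed $\rho$. Then $\mathbb E\varphi=\Psi(1)$ and $\mathbb E\varphi^*=\Psi(x)-\Psi(1)$. The reference density becomes
$$
\bar\rho(u)=\frac{n\,\alpha_0\,u^{-1-\alpha_0}e^{-bu}}{\Gamma(1-\alpha_0)\,[(1+b)^{\alpha_0}-b^{\alpha_0}]}, \tag{A.1}
$$
so $\|\bar\rho\|\le Cn$. On $\overline{\mathbb H}_b$ we have $|1-e^{-uw}|\le\min(2,u|w|)e^{bu}$. Hence, when $\|\rho\|<\infty$, the function $\Psi$ is continuous there, analytic inside, and satisfies
$$
|\Psi(w)|\le(2+|w|)\|\rho\|. \tag{A.2}
$$
Constants $C$ and $c_1$ are positive and may change from line to line.

### A.1 Results in Section 3

**Proof of Proposition 3.2.** The set $\mathcal Z$ is closed by Fatou's lemma and bounded because $p_{j,1}>0$. On $\mathcal Z$, the Cauchy–Schwarz inequality gives
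$$
\sum_j\sum_{c>A}p_{j,c}|z_j|^c\le\Big((1+b)\sum_j\sum_{c>A}p_{j,c}\Big)^{1/2}. \tag{A.3}
$$
So the series for $G$ converges uniformly, and $A=0$ gives the enclosing disc. The set $\mathcal Z$ is star-shaped about $0$ and contains $(1,\dots,1)$. This proves item 1.

Let $P_u$ be the law with generating function $e^{-u(1-G(z))}$. By Proposition 3.1, the vectors $N_l$ form a Poisson process with finite intensity
$$
\Lambda(k)=\int P_u(k)\rho(u)\,du,\qquad k\ne0 .
$$
Campbell's formula gives $\mathbb ET(z)=\Psi(1-G(z))$ and
$$
\operatorname{Var}T(z)=\sum_k\Lambda(k)|1-z^k|^2=2\operatorname{Re}\Psi(1-G(z))-\Psi(1-G(|z|^2)).
$$
The last equality follows from Tonelli's theorem, and its finiteness justifies the formula for the mean. Both arguments lie in a bounded part of $\overline{\mathbb H}_b$. By (A.2), the variance is at most $C\|\rho\|$. ∎

### A.2 Three lemmas

Write $\omega(x;E,b)$ for (3.3) with a compact set $E$ in place of $\mathcal D$, and $\|f\|_E=\sup_E|f|$. Let $\mathcal A$ be the space of bounded continuous functions on $\overline{\mathbb H}_b$ that are analytic inside. A continuum is a compact connected set with more than one point.

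We use three classical facts [12, 14].

- The two-constants theorem: for $f\in\mathcal A$ and $\omega=\omega(x;E,b)$, we have $|f(x)|\le\|f\|_E^{\omega}\|f\|_\infty^{1-\omega}$.
- Immediately after a finite stopping time, planar Brownian motion almost surely makes arbitrarily small closed loops around its position at that time. In particular, every point of a continuum is regular.
- For a continuum $E\subset\mathbb H_b$ there is a finite measure $e$ on $E$ with $\omega(w;E,b)=\int g(w,a)\,e(da)$ for all $w\in\mathbb H_b$. Here $g(w,a)=\log|(w+\bar a+2b)/(w-a)|$ is the Green function.

**Lemma A.1.** Let $E\subset\mathbb H_b\cup\{0\}$ be a continuum and $\omega=\omega(x;E,b)$.

1. Suppose $E\subset\mathbb H_b$ and $\omega<\omega'<1$. There is a rational $f\in\mathcal A$ with $\|f\|_\infty\le1$, $s:=\|f\|_E\in(0,1)$ and $|f(x)|>s^{\omega'}$.

2. Let $x_m\to x$ and $b_m\to b$, and let the $E_m$ be compact. If every neighbourhood of $E$ eventually contains $E_m$, then $\limsup\omega(x_m;E_m,b_m)\le\omega$.

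3. If instead the $E_m$ are connected and every point of $E$ is a limit of points of $E_m$, then $\liminf\omega(x_m;E_m,b_m)\ge\omega$.

**Proof.** For item 1, choose measures $e_m\to e$ weakly, where $e_m$ puts mass $1/m$ on each of finitely many points $a_{m,i}\in E$, with repetitions allowed. Let
$$
f_m(w)=\prod_i\frac{w-a_{m,i}}{w+\bar a_{m,i}+2b},\qquad\text{so that}\qquad -\frac1m\log|f_m(w)|=\int g(w,a)\,e_m(da).
$$
Since $x\notin E$, the right side tends to $\omega$ at $w=x$. Now let $w_m\to w$ in $E$. For each $A$, the kernel $g\wedge A$ is continuous on $E\times E$, so
$$
\liminf_m\int g(w_m,a)\,e_m(da)\ge\sup_A\int (g(w,a)\wedge A)\,e(da)=1 .
$$
By compactness, $\liminf(-m^{-1}\log\|f_m\|_E)\ge1$. Take $f=f_m$ with $m$ large.

For items 2 and 3, couple the Brownian paths by translation. Let $t_E$ and $t_\partial$ be the hitting and exit times for the path from $x$. Almost surely $t_E\ne t_\partial$, because the path never visits $0$. The exit times of the translated paths converge almost surely to $t_\partial$.

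If $t_\partial<t_E$, the path stays at a positive distance from $E$ until slightly after $t_\partial$. Under the hypothesis of item 2, the translated path then exits before hitting $E_m$, for all large $m$.

If $t_E<t_\partial$, a loop completed before $t_\partial$ separates a neighbourhood of the hitting point from a neighbourhood of another point of $E$. Under the hypothesis of item 3, this loop meets the connected set $E_m+x-x_m$ for all large $m$. Fatou's lemma gives both claims. ∎

**Lemma A.2.** Let $\mathcal Y\subset\mathbb C^J$ be compact, let $W:\mathcal Y\to\mathbb H_b\cup\{0\}$ be continuous, and put $\omega=\omega(x;W(\mathcal Y),b)$. For $0<\varepsilon\le1$ there is a complex measure $\nu$ on $\mathcal Y$ such that, for all signed $\rho$ with $\|\rho\|<\infty$,
$$
|\nu|(\mathcal Y)\le Cx\varepsilon^{\omega-1},\qquad \Big|\Psi(x)-\int\Psi(W)\,d\nu\Big|\le Cx\varepsilon^\omega\|\rho\| .
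$$
The constant depends only on an upper bound for $b$.

**Proof.** The two-constants theorem and the weighted arithmetic–geometric mean inequality give
$$
|f(x)|\le\varepsilon^{\omega-1}\|f\circ W\|_{\mathcal Y}+\varepsilon^\omega\|f\|_\infty,\qquad f\in\mathcal A.
$$
Give $C(\mathcal Y)\oplus\mathcal A$ the weighted sum norm on the right. Extend the functional $(f\circ W,f)\mapsto f(x)$ to this space by the Hahn–Banach theorem. Its first component is a measure $\nu_0$ with
$$
|\nu_0|(\mathcal Y)\le\varepsilon^{\omega-1},\qquad \Big|f(x)-\int f(W)\,d\nu_0\Big|\le\varepsilon^\omega\|f\|_\infty .
$$
Apply this to $f(w)=\Psi(w)/(w+b+2)$, which is bounded by $(3+b)\|\rho\|$ by (A.2). Then take $d\nu=(x+b+2)(W+b+2)^{-1}d\nu_0$. ∎

The next lemma shows that a perturbation which is small on the accessible set is nearly invisible in the full multivariate counts.

**Lemma A.3.** Let $Q(z)=\sum_{j\le d}\sum_{1\le c\le K}q_{j,c}z_j^c$ be a probability generating polynomial with every $q_{j,1}>0$. Let $P_u^Q$ have generating function $e^{-u(1-Q)}$. Fix $\beta>0$ and put
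$$
E=\{1-Q(z):Q(|z|^2)\le1+\beta\}.
$$
Suppose $|v(u)|\le e^{-\beta u}$ and that $h(w)=\int_0^\infty e^{-uw}v(u)\,du$ satisfies $\|h\|_E\le\varepsilon$, where $0<\varepsilon\le1$. Define
$$
\Delta(k)=\int_0^\infty P_u^Q(k)v(u)\,du,\qquad \mu(k)=\int_0^\infty P_u^Q(k)e^{-\beta u}\,du .
$$
Then, with $C$ depending only on $Q$ and $\beta$,
$$
\sum_k\frac{|\Delta(k)|^2}{\mu(k)}\le C\varepsilon^2\big(1+\log(1/\varepsilon)\big)^C .
$$

**Proof.** We have $|\Delta|\le\mu$. Also $\sum_k\mu(k)y^k=(1+\beta-Q(y))^{-1}$ whenever $y\ge0$ and $Q(y)<1+\beta$.

Let $r\ge0$ satisfy $Q(r)\le1+\beta$. On the torus $|z|^2=r$ we have $Q(|z|)\le\sqrt{1+\beta}<1+\beta$, so $\sum_k\Delta(k)z^k$ converges absolutely to $h(1-Q(z))$. Taking Fourier coefficients gives
$$
|\Delta(k)|^2r^k\le\varepsilon^2. \tag{A.4}
$$
We claim that for each $k$ some such $r$ satisfies
$$
\mu(k)r^k\ge c_1(1+|k|)^{-C}. \tag{A.5}
$$

The case $k=0$ is immediate. For $k\ne0$ and $\ell>0$, define $r_j\ge0$ by
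$$
\ell\sum_cc\,\pi_{j,c}=k_j,\qquad\text{where }\ \pi_{j,c}=\frac{q_{j,c}r_j^c}{1+\beta}.
$$
As $\ell$ increases, $Q(r)$ decreases continuously from $\infty$ to $0$. Choose $\ell$ with $Q(r)=1+\beta$. Then $\pi$ is a probability vector and $\ell\le|k|$. Since $r_j\le(1+\beta)/q_{j,1}$, we have $k_j\le C|k|\pi_{j,1}$. Thus $\pi_{j,1}\ge c_1/|k|$ whenever $k_j\ge1$.

Expand $P_u^Q$ by the number of summands and integrate over $u$. This shows that $(1+\beta)\mu(k)r^k$ is a sum over all finite sequences of types whose counts total $k$, each weighted by the product of its $\pi_{j,c}$.

Keep only the sequences of the following form. They begin with any arrangement of $m_{j,c}=\lfloor\ell\pi_{j,c}\rfloor$ copies of each type. They end with one fixed string of types $(j,1)$ that makes up the deficit. This string has length at most $dK^2$ and involves only groups with $k_j\ge1$, so its weight is at least $c_1|k|^{-dK^2}$.

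Put $m=\sum m_{j,c}$, so that $\ell-dK\le m\le\ell$. If $m=0$, the initial part has weight one. Otherwise its total weight is
$$
\frac{m!}{\prod m_{j,c}!}\prod\pi_{j,c}^{m_{j,c}}
\ge\Big(\frac m\ell\Big)^m\frac{m!}{\prod m_{j,c}!}\prod\Big(\frac{m_{j,c}}m\Big)^{m_{j,c}}
\ge e^{-dK}(m+1)^{-dK}.
$$
The last step uses $(\ell/m)^m\le e^{\ell-m}$. It also uses the fact that a multinomial vector with $m$ trials, $dK$ cells and integer mean equals its mean with probability at least $(m+1)^{-dK}$ [2, Section 11.1]. This proves (A.5).

By (A.4) and (A.5), each term of the required sum is at most $C\varepsilon^2(1+|k|)^C$. Choose a number $y>1$ with $Q(y,\dots,y)<1+\beta$, and use this bound for $|k|\le R=2\log(1/\varepsilon)/\log y$. The remaining terms total at most $\sum_{|k|>R}\mu(k)\le Cy^{-R}=C\varepsilon^2$. ∎

### A.3 Results in Section 4

**Proof of Theorem 4.1, item 1.** Apply Lemma A.2 with $\mathcal Y=\mathcal Z$ and $W=1-G$. With $\bar\Psi$ the exponent of $\bar\rho$, set
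$$
\hat\varphi=\bar\Psi(x)+\operatorname{Re}\int\big[T(z)-\bar\Psi(1-G(z))\big]\,\nu(dz)-\varphi . \tag{A.6}
$$
The lemma, applied to $\rho-\bar\rho$, bounds the bias by $Cx\varepsilon^\omega\delta n$. Proposition 3.2 and Minkowski's inequality bound the variance of the integral by $Cx^2\varepsilon^{2\omega-2}n$. Finally, $\operatorname{Var}\varphi+\operatorname{Var}\varphi^*=\Psi(x)\le Cxn$. Take $\varepsilon^{-2}=1+n\delta^2$. ∎

**Proof of Theorem 4.1, item 2.** For later use, we treat any sequence of problems with $J$ and $\alpha_0$ fixed along which
$$
n\delta^2\to\infty,\qquad x\to x_\infty>1,\qquad b\to b_\infty<\infty,\qquad p_{j,c}\to p^\infty_{j,c},\qquad \sum p^\infty_{j,c}=1 . \tag{A.7}
$$
We assume $p^\infty_{j,1}>0$ for every group of positive limiting mass. Define $G_\infty$, $\mathcal Z_\infty$, $\mathcal D_\infty$ and $\omega_\infty$ from the limits, using those groups only. Suppose $\omega_\infty<1$, and fix $\omega'\in(\omega_\infty,1)$.

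*Step 1: finitely many types.* For $K\ge2$, let $q_{j,c}=(1-1/K)p^\infty_{j,c}$ when $c\le K$, and $q_{j,c}=0$ otherwise. Put $\eta_K=1-\sum q_{j,c}$, so that $0<\eta_K\to0$. With one extra coordinate $z_*$, define
$$
Q_K(z,z_*)=\sum q_{j,c}z_j^c+\eta_Kz_*,\qquad\beta_K=b_\infty+1/K .
$$
Let $E_K$ be the corresponding set in Lemma A.3. By the proof of Proposition 3.2, it is a continuum in $\mathbb H_{\beta_K}$ containing $1$.

Every neighbourhood of $\mathcal D_\infty$ contains $E_K$ for large $K$. To see this, take points with $Q_K(|z^K|^2,|z_*^K|^2)\le1+\beta_K$. The $z^K$ are bounded, and any subsequential limit $z$ lies in $\mathcal Z_\infty$ by Fatou's lemma. As in (A.3), the terms of $Q_K(z^K,z^K_*)$ with $c>A$, together with $\eta_Kz_*^K$, total at most
$$
(1+\beta_K)^{1/2}\Big(\eta_K+\sum_j\sum_{c>A}p^\infty_{j,c}\Big)^{1/2}
$$
in modulus. Hence $Q_K(z^K,z_*^K)\to G_\infty(z)$ along the subsequence, as required.

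By Lemma A.1(2), we can fix $K$ with $\omega(x_\infty;E_K,\beta_K)<\omega'$. From now on we drop the subscript $K$.

*Step 2: the alternative.* Take $f$ and $s$ from Lemma A.1(1) for $E\subset\mathbb H_\beta$ and the point $x_\infty$. Eventually $|f(x)|\ge s^{\omega'}$. For a positive integer $L$, put
$$
h(w)=\frac{f(w)^L}{(w+\beta+1)^2},\qquad v(u)=\frac1{2\pi}\int_{\mathbb R}e^{u(-\beta+iy)}h(-\beta+iy)\,dy .
$$
The function $h$ is rational, is $O(|w|^{-2})$, and has no poles in $\overline{\mathbb H}_\beta$. So it is the Laplace transform of $v$. Since $|h(-\beta+iy)|\le(1+y^2)^{-1}$, we have $|v(u)|\le e^{-\beta u}$.

Moreover $\|h\|_E\le s^L$. As $1\in E$ and $\omega'<1$, this gives $|h(1)-h(x)|\ge c_1s^{L\omega'}$ for large $L$. Multiply $h$ and $v$ by a constant of modulus one so that $h(1)-h(x)$ is positive.

Eventually $\beta-b\ge1/(2K)$. By (A.1), there is then a fixed $c_0>0$ with $\bar\rho(u)\ge c_0ne^{-\beta u}$ for all $u>0$. Therefore
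$$
\rho=\bar\rho+c_0n\delta\operatorname{Re}v
$$
corresponds to a member of $\mathcal T_\delta$. It shifts $\mathbb E\varphi^*$ by
$$
c_0n\delta\,(h(1)-h(x))\ge c_1n\delta\, s^{L\omega'}. \tag{A.8}
$$

*Step 3: partial disclosure.* Eventually $p_{j,c}\ge q_{j,c}$ for every type. Independently mark each OTU of type $(j,c)$ as hidden with probability $q_{j,c}/p_{j,c}$, and as disclosed otherwise. For each species, record the total hidden count in each group and the number of disclosed OTUs. Given $u$, this vector has law $P_u^Q$.

The types of the disclosed OTUs are independent draws from a law that does not involve $u$ or $\tau_0$. With Proposition 3.1(2), this shows that the data can be generated from the recorded vectors by a randomization free of $\tau_0$.

The nonzero recorded vectors form a Poisson process. Its intensities $\bar\Lambda^Q$ and $\Lambda^Q$ under $\bar\rho$ and $\rho$ satisfy
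$$
\bar\Lambda^Q(k)\ge c_0n\mu(k),\qquad|\Lambda^Q(k)-\bar\Lambda^Q(k)|\le c_0n\delta|\Delta(k)| .
$$
By data processing and Lemma A.3, the Kullback–Leibler divergence between the laws of the data is at most
$$
\sum_{k\ne0}\frac{(\Lambda^Q(k)-\bar\Lambda^Q(k))^2}{\bar\Lambda^Q(k)}\le Cn\delta^2s^{2L}L^C .
$$
Fix $\epsilon'>0$, and let $L$ be the least integer with $s^{2L}\le(n\delta^2)^{-1-\epsilon'}$. The divergence tends to zero, and so does the total variation distance. The square of the shift (A.8) is at least
$$
c_1n\,(n\delta^2)^{1-(1+\epsilon')\omega'}.
$$
It remains to choose $\omega'$ and $\epsilon'$ with $(1+\epsilon')\omega'<\omega_\infty+\epsilon$. ∎

**Proof of Theorem 4.1, items 3 and 4.** Since $\varphi^*$ is independent of the data,
$$
\mathbb E(\hat\varphi-\varphi^*)^2=\mathbb E\varphi^*+\mathbb E(\hat\varphi-\mathbb E\varphi^*)^2 .
$$
Under $\bar\tau_0$ the first term is of order $n$, which gives the lower bound when $\omega=1$. When $\omega<1$, let $S$ be the shift and $\mathrm{TV}$ the distance in item 2. Under one of the two densities, the second term is at least $S^2(1-\mathrm{TV})/4$. With item 1, this proves item 3.

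For item 4, take $b=0$. The constraint $\Psi(1)\le n$ gives $\|\rho\|\le n/(1-e^{-1})$. For the upper bound, use (A.6) with $\bar\Psi$ replaced by $0$ and $\varepsilon=n^{-1/2}$. For the lower bound, note that the class contains $\mathcal T_{1/2}$ for a reference density with $\zeta_0=0$ and $\bar\Psi_0(\kappa)=2n/3$. ∎

**Proof of Corollary 4.1.** We may assume $\epsilon<1-\omega$. Then the shift $S$ in item 2 satisfies $S/\sqrt n\to\infty$. Under either density, $\varphi^*$ lies within $S/4$ of its mean with probability tending to one. So the interval comes within $S/4$ of that mean with probability at least $0.9-o(1)$. Because $\mathrm{TV}\to0$, under $\bar\tau_0$ it comes within $S/4$ of both means with probability at least $0.8-o(1)$. Its length is then at least $S/2$. ∎

**Proof of Proposition 4.1.** Put $g_j=\gamma_j/(\gamma_j+\zeta_j)$. For a GG group,
$$
p_{j,c}=p_{j,1}\,\frac{\Gamma(c-\alpha_j)}{\Gamma(1-\alpha_j)\,c!}\,g_j^{c-1}. \tag{A.9}
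$$
The beta integral shows that $p_{j,c}=\int_0^{g_j}y^{c-1}m_j(dy)$ for a positive measure $m_j$. For $z\in\mathcal Z$, convergence of $G(|z|^2)$ forces $g_j|z_j|^2\le1$, and hence $g_j|z_j|<1$. Therefore
$$
G(z)=\sum_j\int\frac{z_j}{1-yz_j}\,m_j(dy).
$$
For $yr<1$, the map $z\mapsto z/(1-yz)$ sends the disc $|z|\le r$ onto a disc symmetric about the real axis, with leftmost point $-r/(1+yr)$. By (3.1),
$$
\operatorname{Re}(1-G(z))\le1-G(-|z|)\le\kappa^\dagger/\kappa .
$$
If $x>\kappa^\dagger/\kappa$, a Brownian path can go around the bounded set $\mathcal D$ and exit, so $\omega<1$. If $x\le\kappa^\dagger/\kappa$, shrinking a maximizer of (4.2) towards $0$ gives a feasible $r$ with $1-G(-r)=x$. Then $x\in\mathcal D$, and the stated predictor is $T(-r)-\varphi$. Proposition 3.2 completes item 1.

The objective and the constraint function in (4.2) are concave. When $\zeta_0=0$, the constraint is active at $r=(1,\dots,1)$, where both are smooth with nonzero gradients. This point is optimal exactly when the Lagrange condition holds, namely when
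$$
\psi_j'(2\gamma_j)/\psi_j'(0)=(1+2\gamma_j/\zeta_j)^{\alpha_j-1}
$$
does not depend on $j$. This proves item 2.

For item 3, take $\psi_j(y)=\theta_j\log(1+y)$ with
$$
\theta_1=\frac{\log t}{\log(1+1/(t^2+t))},\qquad\theta_2=1,\qquad\gamma_1=t^{-2},\qquad\gamma_2=t^{2\theta_1}.
$$
The point $r=(t,0)$ is feasible, since $-2\theta_1\log t+\log(1+\gamma_2)>0$. Its objective value exceeds $\kappa^+$ by $\log t-\log\{(1+t\gamma_2)/(1+\gamma_2)\}>0$. ∎

**Proof of Theorem 4.2.** Here $\kappa\asymp M^\alpha$ and $b\to0$. By (3.1), on the closed unit polydisc,
$$
1-G(z)\to\sum_{j:\alpha_j=\alpha}q_j(1-z_j)^\alpha,\qquad q_j\propto\theta_ja_j^\alpha,\quad\sum q_j=1 .
$$
So (A.7) holds, with $p^\infty_{j,1}=\alpha q_j$ for the groups in this sum. Each limiting series has radius of convergence one, so $\mathcal Z_\infty$ is the closed unit polydisc.

The function $f(z)=(1-z)^\alpha$ satisfies
$$
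\operatorname{Re}\Big(1+\frac{zf''(z)}{f'(z)}\Big)=1+(1-\alpha)\operatorname{Re}\frac z{1-z}>0
$$
on the unit disc, so its image is convex. Hence $\mathcal D_\infty=\{(1-z)^\alpha:|z|\le1\}$. Define $\omega_\alpha(t)=\omega(t^\alpha;\mathcal D_\infty,0)$.

The alternatives were constructed under (A.7), so the lower bounds follow as before. Every point of $\mathcal D_\infty$ is a limit of points of $\mathcal D$, so Lemma A.1(3) gives $\liminf\omega\ge\omega_\alpha(t)$. Theorem 4.1(1) now gives the upper bound. This proves item 1.

If $t\le2$, then $t^\alpha\in\mathcal D_\infty$. For $t>2$ we use a Schwarz–Christoffel integral. Let $a=1/(2\alpha)$, and let $\mathrm B$ denote the beta function. On the closed upper half-plane, set
$$
Y(\xi)=\frac{\int_0^\xi y^{a-1}(1-y)^{-1/2}dy}{2\mathrm B(a,1/2)}=\frac{\xi^aF(\xi)}{2\mathrm B(a,1/2)},\qquad F(\xi)=\int_0^1y^{a-1}(1-y\xi)^{-1/2}dy .
$$
The integrand of $F$ lies in the closed first quadrant. Hence so does $F$, and $|F(\xi)|\ge c_1(1+|\xi|)^{-1/2}$. Define $W=Y^{-\alpha}$ as the corresponding positive multiple of $\xi^{-1/2}F^{-\alpha}$. It is analytic in the open half-plane and continuous on its closure as a map to the sphere, with $W(0)=\infty$ and $W(\infty)=0$. Its argument lies in $(-\pi,0]$, so it omits a neighbourhood of $i$.

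On the boundary, $W$ traces three arcs, each once.

- For $\xi<0$, it traces the negative imaginary axis.
- For $0<\xi<1$, $Y$ traces $(0,1/2)$, so $W$ traces $(2^\alpha,\infty)$.
- For $\xi>1$, $Y$ traces $1/2+i(0,\infty)$, so $W$ traces the lower boundary of $\mathcal D_\infty$.

By the argument principle applied to $1/(W-i)$, the map $W$ is conformal onto the lower half of $\mathbb H_0\setminus\mathcal D_\infty$.

The function $\frac2\pi\arcsin\sqrt\xi$ has real part $0$ for $\xi<0$ and real part $1$ for $\xi>1$, and it is real on $(0,1)$. Transport its real part by $W$ and reflect across $(2^\alpha,\infty)$. The result is a bounded harmonic function on $\mathbb H_0\setminus\mathcal D_\infty$ with the boundary values of the harmonic measure, so the two coincide. At $W=t^\alpha$ we have $2Y=2/t$, which is (4.3).

Write $\omega=\omega_\alpha(t)$. A change of variables turns (4.3) into
$$
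\frac2t=\omega\,\frac{\int_0^{\pi/2}\sin^{1/\alpha-1}(\omega y)\,dy}{\int_0^{\pi/2}\sin^{1/\alpha-1}(y)\,dy}.
$$
Since $\omega\sin y<\sin(\omega y)<\sin y$, we obtain $\omega^{1/\alpha}<2/t<\omega$. This is item 3. ∎

## Appendix B. Details on prediction with estimated parameters

**Proof of Proposition 5.1.** All stochastic bounds below are uniform over $\mathcal T_\delta$. The argument uses $b$ only through (3.2) and the bound $\|\rho\|\le Cn$, so it also applies with $b$ replaced by $0$.

*Estimating $G$ and $x$.* A common rescaling of the $\tau_j$ can be absorbed into $\tau_0$ (see [1]), but it changes neither $G$ nor $x$. Let $e_j$ be the unit vectors. Differentiating the generating function of $P_u$ gives
$$
k_jP_u(k)=u\sum_cc\,p_{j,c}P_u(k-ce_j).
$$
In particular, $P_u(ce_j+e_i)=up_{i,1}P_u(ce_j)$ for $i\ne j$. Combining the two identities and integrating against $\rho$ gives
$$
c\,\Lambda(ce_j)=\sum_{c'=1}^cc'\,\frac{p_{j,c'}}{p_{i,1}}\,\Lambda((c-c')e_j+e_i),\qquad i\ne j .
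$$
This triangular system determines $p_{j,c}/p_{i,1}$ for $c\le3$. By (A.9),
$$
g_j=\frac{3p_{j,3}}{p_{j,2}}-\frac{2p_{j,2}}{p_{j,1}},\qquad\alpha_j=1-\frac{2p_{j,2}}{g_jp_{j,1}} .
$$
Furthermore,
$$
\frac{\psi_j(y\gamma_j)}\kappa=p_{j,1}\frac{(1-g_j+g_jy)^{\alpha_j}-(1-g_j)^{\alpha_j}}{\alpha_jg_j},
$$
which is smooth through $\alpha_j=0$. Since $\sum_j\psi_j(\gamma_j)=\kappa$, these relations express $x$ and all $\alpha_j,g_j,p_{j,1}$ as smooth functions of finitely many ratios of the $\Lambda(k)$.

Replace each $\Lambda(k)$ by the number $\Phi_k$ of species with count vector $k$. These variables are Poisson with means of order $n$, so the resulting estimates have errors $O_P(n^{-1/2})$. With probability tending to one, they define through (A.9) a probability array $\hat p$, together with $\hat G$, $\hat{\mathcal Z}$ and $\hat x>1$. A slightly negative $\hat\alpha_j$ causes no difficulty. On the complementary event, predict zero.

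Since $p_{j,c+1}/p_{j,c}=g_j(c-\alpha_j)/(c+1)$, there is $\eta=O_P(n^{-1/2})$ with
$$
e^{-\eta c}\le\hat p_{j,c}/p_{j,c}\le e^{\eta c}\quad\text{for all }j,c,\qquad\text{and hence}\qquad e^{-\eta}\mathcal Z\subset\hat{\mathcal Z}\subset e^\eta\mathcal Z. \tag{B.1}
$$

*A uniform bound.* Put $\chi=1-1/\log(\varphi+3)$, $\chi_n=1-1/(2\log n)$ and $\mathcal Y=\chi\hat{\mathcal Z}$. With probability tending to one, $\mathcal Y\subset\chi_n\mathcal Z$. For $z\in\mathcal Z$,
$$
\sum_k\Lambda(k)|z^k|^2=\Psi(1)-\Psi(1-G(|z|^2))\le Cn .
$$
Since $T(z)=\varphi-\sum_k\Phi_kz^k$, it follows that
$$
\mathbb E\sup_{\chi_n\mathcal Z}|T-\mathbb ET|\le C\sqrt n\sum_k\chi_n^{|k|}\le C\sqrt n\,(\log n)^J .
$$
On $\chi_n\mathcal Z$, (B.1) gives
$$
|\hat G-G|\le\sqrt{1+b}\,\sup_c(e^{\eta c}-1)\chi_n^c=O_P(n^{-1/2}\log n).
$$
On the same set, $1-G(z)$ is at distance at least $1-\chi_n$ from the boundary of $\mathbb H_b$. By (A.2) and Cauchy's estimate, $|\Psi'|\le Cn\log n$ within $(1-\chi_n)/2$ of that point. Since $J\ge2$, these bounds give
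$$
\sup_{z\in\mathcal Y}\big|T(z)-\Psi(1-\hat G(z))\big|=O_P\big(\sqrt n\,(\log n)^J\big). \tag{B.2}
$$

*The predictor.* Apply Lemma A.2 to $\mathcal Y$, the map $W=1-\hat G$, the point $\hat x$ and $\varepsilon=(\varphi+1)^{-1/2}$. Call the resulting measure and exponent $\hat\nu$ and $\hat\omega$, and set
$$
\hat\varphi=\operatorname{Re}\int T\,d\hat\nu-\varphi .
$$
The frequencies $(\Phi_k)$ take countably many values, so there is no measurability issue. The lemma, (B.2) and $\Psi(\hat x)-\Psi(x)=O_P(\sqrt n)$ give
$$
\hat\varphi-\varphi^*=O_P\big(n^{1-\hat\omega/2}(\log n)^J\big).
$$
For $z\in\mathcal Z$, the point $\chi e^{-\eta}z$ lies in $\mathcal Y$. Its image under $1-\hat G$ is within $o_P(1)$ of $1-G(z)$, uniformly in $z$, by the bound on $\hat G-G$ and the uniform continuity of $G$. The set $W(\mathcal Y)$ is connected, so Lemma A.1(3) gives $\hat\omega\ge\omega-o_P(1)$. ∎
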